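\documentclass{amsart}
\usepackage{a4wide,amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\LL}{\mathcal L}
\newcommand{\Tt}{(T(t))_{t\ge 0}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Zero-class admissibility with infinite-dimensional outputs]{Zero-class admissibility for contraction semigroups with infinite-dimensional outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

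\begin{abstract}
For contraction semigroups on Hilbert space with finite-dimensional outputs, Jacob, Partington and Pott characterized infinite-time zero-class admissibility by a modified Weiss condition. Here the output space is an arbitrary Hilbert space. The norm of the output map of a contraction semigroup is estimated by an explicit functional of bounds on the singular values of $C(sI-A)^{-1}$. For every family of bounds with the natural monotonicity properties, the estimate is optimal up to an absolute constant, and it determines exactly whether these bounds force zero-class admissibility. In particular, finite dimensionality of the output space can be replaced by a summability condition on a single singular value, of any index. The optimal small-time estimate for outputs of a given finite dimension is also obtained.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

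Let $A$ generate a $C_0$-semigroup $\Tt$ on a complex Hilbert space $H$, let $Y$ be a second Hilbert space, and let $C\in\LL(D(A),Y)$. We are concerned with the system
\[
\dot x(t)=Ax(t),\qquad y(t)=Cx(t),\qquad t\ge0,
\]
and with the size of its output on short time intervals. For $\eta>0$ let $K_\eta=K_\eta(C)\in[0,\infty]$ be the least constant such that
\[
\int_0^\eta\|CT(t)x\|^2\,dt\le K_\eta^2\|x\|^2,\qquad x\in D(A).
\]

\begin{definition}
We call $C$ \emph{finite-time admissible} if $K_\eta<\infty$ for some, and hence every, $\eta>0$. We call it \emph{infinite-time admissible} if $\sup_\eta K_\eta<\infty$, and \emph{zero-class admissible} if $K_\eta\to0$ as $\eta\to0$. An operator with both of the last two properties is \emph{infinite-time zero-class admissible} (ITZCA).
\end{definition}

The zero class goes back to Xu, Liu and Yung \cite{XLY}, who used it to study exact observability. For admissibility in general, see the survey \cite{survey}. Write $R(s)=(sI-A)^{-1}$. Jacob, Partington and Pott \cite{zero} introduced the following modification of the Weiss condition.
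\begin{itemize}
\item[(B1)] There is a bounded function $m$ on $(0,\infty)$, with $m(r)\to0$ as $r\to\infty$, such that
\[
\|CR(s)\|\le\frac{m(\re s)}{\sqrt{\re s}},\qquad s\in\CC_+ .
\]
\end{itemize}
Their main theorem \cite[Theorem 3.3]{zero}, which builds on \cite{JP,LeMerdy,Weiss}, says that (B1) is equivalent to ITZCA in three cases. Two of them, exponentially stable right-invertible semigroups and bounded analytic semigroups for which $(-A)^{1/2}$ is infinite-time admissible, allow any output space. The remaining case, that of contraction semigroups, requires $\dim Y<\infty$, and an example in \cite{zero} shows that this hypothesis cannot simply be dropped.

Two substitutes for it are known. For contraction semigroups, the Weiss condition implies admissibility if the operator norm is replaced by the Hilbert--Schmidt norm \cite{shift}. For all bounded semigroups, (B1) implies ITZCA if $m$ is square summable along a geometric sequence; this is Zwart's criterion, see \cite{Zwart} and \cite[Theorem 3.7]{zero}. Other strengthened conditions on the operator norm, related to the decay of the semigroup, are studied in \cite{Wakaiki}.

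Finite dimensionality and these two substitutes all concern the singular values
\[
\sigma_j(X)=\inf\{\|X|_{H_0}\|:\ H_0\text{ is a closed subspace of codimension less than }j\},\qquad j\ge1,
\]
of the operators $X=CR(s)$, which need not be compact. We therefore consider, for a family of functions $m_j:(0,\infty)\to[0,\infty]$, the condition
\begin{equation}\tag{S}
\sigma_j(CR(s))\le\frac{m_j(\re s)}{\sqrt{\re s}},\qquad j\ge1,\quad s\in\CC_+ .
\end{equation}
For integers $p<q$ put
\begin{equation}\label{eq:Lambda}
\Lambda_{p,q}=\min\Big\{\sum_{k=p+1}^{q}\ \sum_{n_k\le j<2n_{k-1}}m_j(2^k)^2:\ n_p,\dots,n_q\in\NN,\ n_p=n_q=1\Big\},
\end{equation}
where $\NN=\{1,2,\dots\}$ and empty sums are zero, and let $\Lambda_p=\sup_{q>p}\Lambda_{p,q}$.

We prove that, for a contraction semigroup and any $Y$, condition (S) implies
\[
K_{2^{-p}}^2\le c\,\Lambda_p,\qquad p\in\ZZ,
\]
with an absolute constant $c$. Suppose in addition that $m_j(r)$ is finite and nonincreasing in $j$ and in $r$, and that $\sqrt r\,m_j(r)$ is nondecreasing in $r$; the last requirement is only a normalization. Then the estimate is optimal up to an absolute constant, and (S) forces zero-class admissibility for all contraction semigroups \emph{if and only if} $\Lambda_p\to0$ as $p\to\infty$. This is a characterization of the bounds that suffice. It is not a necessary condition for an individual operator, since for particular semigroups (B1) alone is enough.

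For contraction semigroups, the three earlier results correspond to three choices of the sequence $(n_k)$. The estimate also shows that the equivalence of (B1) and ITZCA persists when $\sum_{k\in\ZZ}m_N(2^k)^2<\infty$ for just one index $N$. The finite-dimensional case of \cite{zero} is the case $m_N=0$. The singular vectors are allowed to vary with $s$, and no splitting of $C$ into a finite-rank part and a remainder is assumed.

Section \ref{sec:adm} reduces admissibility to a Carleson condition for a scalar measure. Section \ref{sec:zero} contains the estimate, the main theorem, its consequences and some examples. In Section \ref{sec:counter} we construct the counterexamples that establish optimality, using point sensors for the transport equation. Throughout, $c$ denotes an absolute constant whose value may change from line to line, and dyadic intervals are closed on the left and open on the right.

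\section{A sufficient condition for admissibility}\label{sec:adm}

We recall two classical facts. Let $\hat f$ be the Laplace transform of a square integrable function $f$ on $(0,\infty)$ with values in a Hilbert space, and let $d^2w$ denote area measure. Plancherel's theorem gives the Littlewood--Paley identity
\begin{equation}\label{eq:LP}
\|f\|_2^2=\frac2\pi\int_{\CC_+}\|\hat f'(w)\|^2\re w\,d^2w .
\end{equation}
Suppose next that a positive measure $\mu$ on $\CC_+$ satisfies
\begin{equation}\label{eq:carleson}
\mu(\{w:\ 0<\re w\le|I|,\ \im w\in I\})\le M|I|\quad\text{for all dyadic intervals }I\subset\RR .
\end{equation}
Then Carleson's embedding theorem \cite[Chapter II]{Garnett}, applied to each coordinate of $f$, gives $\int\|\hat f\|^2\,d\mu\le cM\|f\|_2^2$.

The ideas behind the next proposition are known. The passage from a contraction semigroup to a Hankel operator underlies \cite{JP,shift}, and the Hankel form is estimated as in Treil's proof of the reproducing kernel thesis \cite{Treil}. We give the details because we need part (1) for each vector $y$ separately.

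\begin{proposition}\label{prop:carleson}
Let $\Tt$ be a contraction semigroup, let $\gamma>0$, and let $C\in\LL(H,Y)$ satisfy $C^*\in\LL(Y,D(A^*))$. Then there are a Hilbert space $H_1$ and an analytic function $Q:\CC_+\to\LL(Y,H_1)$ with the following properties.
\begin{enumerate}
\item For $s\in\CC_+$, $\rho>0$ and $y\in Y$,
\[
\int_{\{w\in\CC_+:\,|w-s|\le\rho\}}\|Q(w)y\|^2\re w\,d^2w\le2\pi\rho^2\,\|(CR(\bar s+\gamma))^*y\|^2 .
\]
\item If $d\mu=\|Q(w)\|^2\re w\,d^2w$ satisfies \eqref{eq:carleson}, then $K_{1/\gamma}^2\le cM$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $G=A^*-\gamma I$ and $U(t)=e^{-\gamma t}T(t)^*$, and let $H_1$ be $D(G)$ with the graph inner product. The form $-2\re\langle Gx,x\rangle$ is bounded and nonnegative on $H_1$, so it equals $\|\Delta x\|_{H_1}^2$ for some $\Delta\in\LL(H_1)$. Differentiating $\|U(t)x\|^2$ gives
\begin{equation}\label{eq:energy}
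\int_0^\infty\|\Delta U(t)x\|_{H_1}^2\,dt=\|x\|^2,\qquad x\in D(G).
\end{equation}
Put $h(t)=\Delta U(t)C^*$ and $Q(w)=-\hat h'(w)=\Delta(wI-G)^{-2}C^*$.

(1) Let $x=(sI-G)^{-1}C^*y=(CR(\bar s+\gamma))^*y$ and $f=\Delta U(\cdot)x$, so that $\|f\|_2=\|x\|$. Since $C^*y=(s-w)x+(wI-G)x$, we have
\[
Q(w)y=(w-s)\hat f'(w)+\hat f(w).
\]
Now use \eqref{eq:LP} for the first term, and $\|\hat f(w)\|^2\le\|x\|^2/(2\re w)$ for the second.

(2) Let $u$ and $v$ be continuous, compactly supported functions on $(0,\infty)$ with values in finite-dimensional subspaces of $Y$ and $H_1$, respectively. Let $x=\int_0^\infty U(t)C^*u(t)\,dt\in D(G)$. Then
\begin{align*}
\int_0^\infty\langle\Delta U(\tau)x,v(\tau)\rangle\,d\tau
&=\int_0^\infty\!\!\int_0^\infty\langle h(t+\tau)u(t),v(\tau)\rangle\,dt\,d\tau\\
&=-\frac2\pi\int_{\CC_+}\Big(\langle Q(w)\hat u'(\bar w),\hat v(w)\rangle+\langle Q(w)\hat u(\bar w),\hat v'(w)\rangle\Big)\re w\,d^2w .
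\end{align*}
Indeed, if $u=u_0y$ and $v=v_0z$ with scalar functions $u_0,v_0$, the last equality is the polarized form of \eqref{eq:LP} for the functions $\langle h(\cdot)y,z\rangle$ and $\overline{u_0}*v_0$. The general case follows by sesquilinearity.

By the Cauchy--Schwarz inequality, \eqref{eq:LP} and Carleson's theorem for $\mu$ and its reflection in the real axis, the right-hand side has modulus at most $c\sqrt M\|u\|_2\|v\|_2$. Hence $\|x\|\le c\sqrt M\|u\|_2$ by \eqref{eq:energy}. By duality,
\[
\int_0^\infty e^{-2\gamma t}\|CT(t)x_0\|^2\,dt\le cM\|x_0\|^2,\qquad x_0\in H,
\]
and the assertion follows.
\end{proof}

\section{Singular value conditions for zero-class admissibility}\label{sec:zero}

We shall use the standard relations $\sigma_j(X^*)=\sigma_j(X)$, $\sigma_j(X_1XX_2)\le\|X_1\|\sigma_j(X)\|X_2\|$ and $\sigma_j(X+X_1)\le\sigma_j(X)+\|X_1\|$. For a contraction semigroup, the identity $R(s)=R(s')(I+(s'-s)R(s))$ then gives
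\begin{equation}\label{eq:mono}
r\,\sigma_j(CR(r+i\omega))\le r'\sigma_j(CR(r'+i\omega)),\qquad 0<r\le r',\quad\omega\in\RR .
\end{equation}

\begin{definition}
The family $(m_j)$ is \emph{regular} if $m_j(r)$ is finite and nonincreasing in $j$ and in $r$, and $\sqrt r\,m_j(r)$ is nondecreasing in $r$.
\end{definition}

\begin{remark}\label{rem:basic}
(i) The last requirement is a normalization. If $m_j(r)$ is finite and nonincreasing in both variables, then $\inf_{t\ge1}\sqrt t\,m_j(tr)$ is regular. By \eqref{eq:mono}, it defines the same condition (S) for contraction semigroups.

(ii) Replacing $n_k$ by $\min\{n_k,2^{k-p}\}$ in \eqref{eq:Lambda} can only remove terms from the sum. Thus the minimum is attained, and it depends only on the numbers $m_j(2^k)$ with $j<2^{k-p}$.

(iii) Choosing $n_k=1$, or $n_k=2^{k-p}$, for $p<k<q$ gives
\begin{equation}\label{eq:two}
\Lambda_{p,q}\le\sum_{k=p+1}^qm_1(2^k)^2\qquad\text{and}\qquad\Lambda_{p,q}\le\sum_{j<2^{q-p}}m_j(2^q)^2 .
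\end{equation}
The first is Zwart's sum, and the second is a truncated Hilbert--Schmidt bound. If $m_j$ is nonincreasing in $j$, the choice $n_k=N$ for $p<k<q$ gives
\begin{equation}\label{eq:N}
\Lambda_{p,q}\le Nm_1(2^q)^2+N\sum_{k=p+1}^qm_N(2^k)^2 .
\end{equation}

(iv) The intervals $[n_k2^{-k},n_{k-1}2^{1-k})$ cover $[2^{-q},2^{-p})$. Hence, if $\phi\ge0$ and
$m_j(2^k)^2\ge\int_{j2^{-k}}^{(j+1)2^{-k}}\phi(t)\,dt$ for $p<k\le q$ and $j<2^{k-p}$, then
\begin{equation}\label{eq:lower}
\Lambda_{p,q}\ge\int_{2^{-q}}^{2^{-p}}\phi(t)\,dt .
\end{equation}
\end{remark}

The upper estimate needs no monotonicity of the bounds.

\begin{theorem}\label{thm:upper}
Let $\Tt$ be a contraction semigroup, and let $C\in\LL(D(A),Y)$ satisfy {\rm(S)}. Then $K_{2^{-p}}^2\le c\Lambda_p$ for every $p\in\ZZ$.
\end{theorem}

\begin{proof}
Assume that $\Lambda_p<\infty$. For $\rho>0$ the operator $C\rho^2R(\rho)^2$ satisfies (S) and the hypotheses of Proposition \ref{prop:carleson}, and it converges to $C$ pointwise on $D(A)$ as $\rho\to\infty$. By Fatou's lemma, we may assume that $C$ itself satisfies those hypotheses. Take $Q$ and $\mu$ from the proposition, with $\gamma=2^p$. We must prove \eqref{eq:carleson} with $M=c\Lambda_p$.

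For a dyadic interval $J$ let $W_J=\{w:\ |J|/2<\re w\le|J|,\ \im w\in J\}$. Choose $w_J\in W_J$ and a unit vector $z_J\in H_1$ such that
\[
y_J=|J|\,Q(w_J)^*z_J\qquad\text{satisfies}\qquad\|y_J\|\ge\tfrac12|J|\sup_{W_J}\|Q\| .
\]
Then $\mu(W_J)\le2|J|\,\|y_J\|^2$. It therefore suffices to show that, for every dyadic interval $I$,
\begin{equation}\label{eq:goal}
\frac1{|I|}\sum_{J\subseteq I}|J|\,\|y_J\|^2\le c\Lambda_p .
\end{equation}

The discs $D_J$ with centre $w_J$ and radius $|J|/4$ have bounded overlap. By subharmonicity,
\[
|J|\,|\langle y,y_J\rangle|^2\le|J|^3\|Q(w_J)y\|^2\le c\int_{D_J}\|Q(w)y\|^2\re w\,d^2w,\qquad y\in Y.
\]
Let $s_I$ have as imaginary part the midpoint of $I$, and real part $|I|-\gamma$ if $|I|>\gamma$, and $|I|$ otherwise. For $J\subseteq I$, the disc $D_J$ lies within distance $2|I|$ of $s_I$. Part (1) of the proposition yields
\begin{equation}\label{eq:form}
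\frac1{|I|}\sum_{J\subseteq I}|J|\,|\langle y,y_J\rangle|^2\le c|I|\,\|(CR(\bar s_I+\gamma))^*y\|^2,\qquad y\in Y .
\end{equation}

If $|I|\le\gamma$, then \eqref{eq:form} and \eqref{eq:mono} with $r'=2\gamma$ give
\[
\|y_I\|^2\le c\,2^{-p}|I|\,m_1(2^{p+1})^2=c\,2^{-p}|I|\,\Lambda_{p,p+1}.
\]
Summing a geometric series, we see that the intervals $J$ with $|J|\le\gamma$ contribute at most $c\Lambda_p$ to \eqref{eq:goal}, whatever the length of $I$.

The remaining intervals contribute the trace of the positive finite-rank operator
\[
V_I=\frac1{|I|}\sum_{J\subseteq I,\ |J|>\gamma}|J|\,\langle\cdot,y_J\rangle y_J .
\]
Let $|I|=2^k$ with $k>p$. Then $\re s_I+\gamma=2^k$, so \eqref{eq:form}, (S) and the min--max principle give
\begin{equation}\label{eq:eigen}
\sigma_j(V_I)\le c\,m_j(2^k)^2,\qquad j\ge1 .
\end{equation}
Moreover, if $I_-$ and $I_+$ are the halves of $I$, then
\[
V_I=\langle\cdot,y_I\rangle y_I+\tfrac12(V_{I_-}+V_{I_+}).
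\]

For a positive finite-rank operator $V$ put $\tau_n(V)=\sum_{j\ge n}\sigma_j(V)$. By Ky Fan's principle, this is the minimum of $\tr(PV)$ over the orthogonal projections $P$ with $\dim\ker P<n$. Take minimizing projections $P_\pm$ for $V_{I_\pm}$, and let $\ker P$ be spanned by $\ker P_-$, $\ker P_+$ and $y_I$. Then $\dim\ker P<2n$, $P\le P_\pm$ and $Py_I=0$. Consequently
\begin{equation}\label{eq:tail}
\tau_{2n}(V_I)\le\tfrac12\big(\tau_n(V_{I_-})+\tau_n(V_{I_+})\big).
\end{equation}

No constant is lost in \eqref{eq:tail}, so it can be iterated. Let $n_p,\dots,n_q$ be as in \eqref{eq:Lambda}, and put $t_k=\sup_{|I|=2^k}\tau_{n_k}(V_I)$. Then $t_p=0$, and by \eqref{eq:eigen} and \eqref{eq:tail},
\[
t_k\le t_{k-1}+c\sum_{n_k\le j<2n_{k-1}}m_j(2^k)^2,\qquad p<k\le q .
\]
Since $n_q=1$, we obtain $\tr V_I\le c\Lambda_{p,q}$ whenever $|I|=2^q$. This proves \eqref{eq:goal}.
\end{proof}

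Together with the constructions of Section \ref{sec:counter}, this gives our main result.

\begin{theorem}\label{thm:main}
Let $(m_j)$ be regular. Consider all pairs $(A,C)$ satisfying {\rm(S)} in which $A$ generates a contraction semigroup on a Hilbert space and $C$ takes values in an arbitrary Hilbert space. Then
\[
c^{-1}\Lambda_p\le\sup_{(A,C)}K_{2^{-p}}^2\le c\,\Lambda_p,\qquad p\in\ZZ .
\]
Moreover, all these operators $C$ are
\begin{enumerate}
\item finite-time admissible if and only if $\Lambda_0<\infty$;
\item infinite-time admissible if and only if $\sup_{p\in\ZZ}\Lambda_p<\infty$;
\item zero-class admissible if and only if $\Lambda_p\to0$ as $p\to\infty$.
\end{enumerate}
In particular, all of them are ITZCA if and only if the conditions in {\rm(2)} and {\rm(3)} both hold.
\end{theorem}

\begin{proof}
The upper bound and the sufficiency of the three conditions follow from Theorem \ref{thm:upper}. The lower bound follows from Theorem \ref{thm:block}, and necessity is Theorem \ref{thm:glue}.
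\end{proof}

We now return to (B1). The contraction case of \cite[Theorem 3.3]{zero} is contained in the next theorem, since $m_N=0$ for $N>\dim Y$.

\begin{theorem}\label{thm:equiv}
Let $\Tt$ be a contraction semigroup, let $C\in\LL(D(A),Y)$, and let $m_j(r)$ be the least constants in {\rm(S)}. Assume that one of the following holds:
\begin{itemize}
\item[(a)] $\displaystyle\sum_{k\ge0}m_N(2^k)^2<\infty$ for some $N$;
\item[(b)] $\displaystyle\lim_{N\to\infty}\ \limsup_{r\to\infty}\sum_{N\le j\le r/N}m_j(r)^2=0$.
\end{itemize}
Then $C$ is zero-class admissible if and only if $m_1(r)\to0$ as $r\to\infty$. If in addition $\Tt$ is exponentially stable, or $\sum_{k\in\ZZ}m_N(2^k)^2<\infty$ for some $N$, then $C$ is ITZCA if and only if {\rm(B1)} holds.
\end{theorem}

\begin{proof}
Let $x\in D(A)$ and $r=\re s$, and split $CR(s)x=\int_0^\infty e^{-st}CT(t)x\,dt$ into integrals over intervals of length $1/r$. The Cauchy--Schwarz inequality gives $m_1(r)\le K_{1/r}\sum_{n\ge0}e^{-n}$. This proves necessity in both statements.

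Conversely, suppose that $m_1(r)\to0$. Under (a), we have $\Lambda_p\to0$ by \eqref{eq:N}. Under (b), the same follows from \eqref{eq:two}, which for $2^p\ge N$ gives
\[
\Lambda_{p,q}\le Nm_1(2^q)^2+\sum_{N\le j\le2^q/N}m_j(2^q)^2 .
\]
So $C$ is zero-class admissible by Theorem \ref{thm:upper}. For an exponentially stable semigroup, this implies infinite-time admissibility. If instead (B1) holds and $\sum_{k\in\ZZ}m_N(2^k)^2<\infty$, then $\sup_p\Lambda_p<\infty$ by \eqref{eq:N}, and Theorem \ref{thm:upper} applies again.
\end{proof}

When $\dim Y\le N$, the proof in \cite{zero} bounds $K_\eta$ by $m(1/\eta)$ times an unspecified function of $N$. The correct joint dependence on the rate and the dimension is as follows.

\begin{corollary}
Let $\Tt$ be a contraction semigroup, let $\dim Y\le N$, and suppose that {\rm(B1)} holds with a nonincreasing function $m$. Then
\[
K_{2^{-p}}^2\le c\sum_{k=p+1}^{p+N}m(2^k)^2,\qquad p\in\ZZ .
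\]
If $\sqrt r\,m(r)$ is nondecreasing, then for each $N$ and $p$ this bound is attained, up to an absolute constant, by some such system.
\end{corollary}

\begin{proof}
Denote the sum by $\Sigma$. Take $m_j=m$ for $j\le N$ and $m_j=0$ for $j>N$. If $q\le p+N$, then $\Lambda_{p,q}\le\Sigma$ by the first inequality in \eqref{eq:two}. If $q>p+N$, then $\Lambda_{p,q}\le Nm(2^q)^2\le\Sigma$ by the second. Now apply Theorem \ref{thm:upper}.

For the converse, let $q\in(p,p+N]$ be the largest integer with $Nm(2^q)^2\ge\Sigma/2$. Then $\sum_{k=p+1}^qm(2^k)^2\ge\Sigma/2$. Consider any of the double sums in \eqref{eq:Lambda}. If an index $j>N$ occurs in it, then so does every $j\le N$, because $n_q=1$. The sum is then at least $Nm(2^q)^2\ge\Sigma/2$. Otherwise it equals the corresponding sum for the family in which every $m_j$ is $m$. By \eqref{eq:lower} with $\phi(t)=m(1/t)^2/t$, that sum is at least $\frac12\Sigma\log2$. Hence $\Lambda_p\ge\frac12\Sigma\log2$, and Theorem \ref{thm:main} provides the required $C$. Its rank is at most $N$, since $m_{N+1}=0$.
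\end{proof}

We end the section with two examples. The first lies outside the scope of the earlier criteria, and the second shows that (a) and (b) in Theorem \ref{thm:equiv} are sharp.

\begin{example}
Let $0\le a<1$ and $0<b\le1$, and consider the regular family
\[
m_j(r)^2=\frac1{j\,(\log ej)^a\,(\log(e+r))^b}.
\]
Here $\sum_jm_j(r)^2=\infty$ and $\sum_{k\ge0}m_1(2^k)^2=\infty$, so neither the Hilbert--Schmidt criterion nor Zwart's applies. For $0\le p<q$, the second inequality in \eqref{eq:two}, and \eqref{eq:lower} with $\phi(t)=(2q)^{-a-b}/t$, give
\[
(2q)^{-a-b}(q-p)\log2\le\Lambda_{p,q}\le\frac{c}{1-a}\,q^{1-a-b}.
\]
Thus, for contraction semigroups, (S) implies zero-class admissibility if $a+b>1$. If $a+b=1$, it implies finite-time admissibility but not zero-class admissibility. If $a+b<1$, it implies neither.
\end{example}

\begin{example}
Let $\varepsilon$ be a bounded nondecreasing function on $(0,\infty)$ with $\varepsilon(0+)=0$. Suppose that $\phi(t)=\varepsilon(t)/t$ is nonincreasing and that $\int_0^1\phi(t)\,dt=\infty$. The family
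\[
m_j(r)^2=\frac{\varepsilon(j/r)}j=\frac{\phi(j/r)}r
\]
is regular, and $\Lambda_0=\infty$ by \eqref{eq:lower}. So there is an observation operator for a contraction semigroup which satisfies (S), and hence (B1), but is not finite-time admissible. We make two choices of $\varepsilon$.

(i) Let $m$ be bounded and decrease to $0$, with $\sqrt r\,m(r)$ nondecreasing and $\sum_{k\ge0}m(2^k)^2=\infty$. Take $\varepsilon(t)=m(1/t)^2$. Then $m_j\le m$ for all $j$, so the summability in (a) cannot be replaced by the bound $m_N\le m$. In particular, $m(r)=(\log(e+r))^{-1/2}$ is allowed; this is the exponent that separates the positive and negative results on logarithmic rates in \cite[Section 4]{zero}. For this rate, $m_j(r)^2\le m(r)^2(\log ej)/j$. Hence $CR(s)$ is $O(m(\re s)/\sqrt{\re s})$ even in every Schatten norm of exponent greater than $2$.

(ii) Let $1\le n(r)\le r$ for $r\ge1$, with $n(r)=o(r)$. Put $f_\alpha(r)=(n(r)/r)^\alpha-r^{-\alpha}\in[0,1]$. This tends to $0$ as $r\to\infty$, and it tends to $0$ uniformly on bounded sets as $\alpha\to0$. We may therefore choose $\alpha_l\in(0,2^{-l}]$, $l\ge1$, so that the bounded sets $\{r\ge1:f_{\alpha_l}(r)>2^{-l}\}$ are disjoint. Take $\varepsilon(t)=\sum_ll^{-1}\alpha_l\min\{t,1\}^{\alpha_l}$. Then $\int_0^1\phi(t)\,dt=\sum_l1/l=\infty$, while
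\[
\sum_{j\le n(r)}m_j(r)^2\le\varepsilon(1/r)+\int_{1/r}^{n(r)/r}\phi(t)\,dt=\varepsilon(1/r)+\sum_l\frac{f_{\alpha_l}(r)}l\longrightarrow0 .
\]
Thus the upper limit $r/N$ in (b) cannot be replaced by any fixed function that is $o(r)$.
\end{example}

\section{Counterexamples}\label{sec:counter}

It remains to prove the lower bound and the necessity statements in Theorem \ref{thm:main}. We use the right shift semigroup on $L^2(0,\eta)$, whose generator is $Ay=-y'$ on $\{y\in H^1(0,\eta):y(0)=0\}$. Its resolvent satisfies $\|R(s)\|\le\min\{\eta,1/\re s\}$ on $\CC_+$.

\begin{theorem}\label{thm:block}
Let $(m_j)$ be regular and let $p<q$. For the right shift semigroup on $L^2(0,2^{-p})$ there is a bounded observation operator $C$ of finite rank which satisfies {\rm(S)} and has $K_{2^{-p}}^2\ge c^{-1}\Lambda_{p,q}$.
\end{theorem}

The counterexamples in \cite{shift,zero} use the right shift with a lacunary family of observations. Here the positions and weights of the sensors have to be adapted to all the bounds $m_j$ at once. They are described by the measure in the following lemma.

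\begin{lemma}\label{lem:measure}
Let $p<q$, and let $\lambda_j(k)\in[0,\infty)$, for $j\ge1$ and $p\le k\le q$, be nonincreasing in $j$ and in $k$. Let $\Lambda$ be the minimum \eqref{eq:Lambda} with $\lambda_j(k)$ in place of $m_j(2^k)^2$. Then there is a finitely supported positive measure $\nu$ on $[2^{-q},2^{-p})$, of total mass at least $\frac12\Lambda-4\lambda_1(p)$, such that the following hold for $p\le k\le q$.
\begin{enumerate}
\item We have $\nu(J)\le4\lambda_1(k)$ for every dyadic interval $J$ with $|J|\le2^{-k}$ and $0\notin J$.
\item For each $n\ge1$ there is a set $Z$ of at most $c_0n$ atoms of $\nu$ such that $\nu(J)\le2^{u/2}\lambda_n(k)$ whenever $u\ge0$ and $J$ is a dyadic interval of length $2^{-k-u}$ disjoint from $Z\cup\{0\}$.
\end{enumerate}
Here $c_0$ is an absolute constant.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:measure}]
By Remark \ref{rem:basic}(ii) we may assume that $\lambda_j(k)=0$ for $j\ge2^{q-p}$. Round each nonzero $\lambda_j(k)$ down to an integer power of $2$. This preserves monotonicity and reduces $\Lambda$ by a factor of at most $2$, so it suffices to obtain mass at least $\Lambda-4\lambda_1(p)$ for the rounded numbers. If $\lambda_1(q)=0$, then $\Lambda=0$ by \eqref{eq:two} and we take $\nu=0$. Assume therefore that $\lambda_1(q)>0$. In this proof $g$ always denotes an integer power of $2$.

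\smallskip
\emph{Step 1: the minimization problem.} For $n\ge1$ define
\[
\Phi_q(n)=\sum_{j<n}\lambda_j(q),\qquad\Phi_{k-1}(n)=\min_{i\ge1}\Big(\Phi_k(2i)+\sum_{i\le j<n}\lambda_j(k-1)\Big),\quad p<k\le q .
\]
The inequalities
\begin{equation}\label{eq:P1}
0\le\Phi_k(n+1)-\Phi_k(n)\le\lambda_n(k)
\end{equation}
hold because they hold for each of the functions over which the minimum is taken. Hence $\Phi_p(1)=\Phi_{p+1}(2)$, and unwinding the recursion gives $\Phi_p(1)=\Lambda$. We also have
\begin{equation}\label{eq:P2}
\Phi_k(n)\le\Phi_{k-1}(n)\le\Phi_k(2n)\le\Phi_k(n)+n\lambda_n(k).
\end{equation}
The first inequality follows from $\Phi_k(2i)\ge\Phi_k(i)$, $\lambda_j(k-1)\ge\lambda_j(k)$ and \eqref{eq:P1}. The second follows by taking $i=n$, and the third from \eqref{eq:P1}.

Let $E_k(g)=\Phi_k(j)$, where $j$ is the least index with $\lambda_j(k)<g$. Then $E_k(g)$ is nonincreasing in $k$ and in $g$. By \eqref{eq:P1}, for every $n\ge1$,
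\begin{equation}\label{eq:E}
E_k(g)\ge\Phi_k(n)-\sum_{j<n,\ \lambda_j(k)<g}\lambda_j(k)\ge\Phi_k(n)-ng .
\end{equation}

\smallskip
\emph{Step 2: a merging procedure.} For each level $k=q,q-1,\dots,p$ we define a \emph{block} $[0,b_k)$, followed by finitely many consecutive half-open intervals called \emph{pieces}. The lengths of the pieces are powers of $2$ and do not increase from left to right. At level $q$ the block is empty, and the lengths of the pieces are the nonzero numbers $\lambda_j(q)$.

To pass from level $k$ to level $k-1$, first add the leftmost piece, if there is one, to the block. Then, for each $g$, pair off the remaining level $k$ pieces of length $g/2$ from the left, and fuse a pair into one piece if its right endpoint is at most $E_{k-1}(g)$. All other pieces are kept. The lengths are again nonincreasing.

Let $S_k(g)$ be $b_k$ plus the total length of the level $k$ pieces of length at least $g$. Then $S_q(g)=E_q(g)$, and the rule gives
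\begin{equation}\label{eq:S1}
S_{k-1}(g)\ge S_k(g),\qquad S_{k-1}(g)\ge\min\{S_k(g/2),E_{k-1}(g)\}-g .
\end{equation}
Since $E_k(g)$ is nonincreasing in $k$, it also shows that
\begin{equation}\label{eq:place}
\text{every level $k$ piece of length $g$ lies in }[S_k(2g),E_k(g)).
\end{equation}

We claim that
\begin{equation}\label{eq:S2}
S_k(g)\ge\Phi_k(n)-(n+2)g\qquad\text{for all $n$ and $g$}.
\end{equation}
For $k=q$ this follows from \eqref{eq:E}. If it holds at level $k$, then by \eqref{eq:P2},
\[
S_k(g/2)\ge\Phi_k(2n)-(n+1)g\ge\Phi_{k-1}(n)-(n+1)g,
\]
and \eqref{eq:E} and \eqref{eq:S1} give it at level $k-1$.

Next we claim that
\begin{equation}\label{eq:b}
b_k\ge\Phi_k(1)-4\lambda_1(k).
\end{equation}
This is clear for $k=q$. Suppose that it holds at level $k$, and let $g=\lambda_1(k)$. If some level $k$ piece has length at least $g$, then $b_{k-1}\ge b_k+g\ge\Phi_k(1)-3g$. If none does, then $b_{k-1}\ge b_k=S_k(g)\ge\Phi_k(1)-3g$ by \eqref{eq:S2}. Since $\Phi_k(1)\ge\Phi_{k-1}(1)-g$ and $g\le\lambda_1(k-1)$, the claim follows at level $k-1$.

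A level $k$ piece of length $g>\lambda_1(k)$ lies in $[b_k,\Phi_k(1))$ by \eqref{eq:place}. So, by \eqref{eq:b}, no level $k$ piece is longer than $4\lambda_1(k)$.

\smallskip
\emph{Step 3: the measure.} For $k=p,\dots,q$ we assign distinct dyadic intervals of length $2^{-k}$ to the level $k$ block and to the level $k$ pieces contained in $[0,b_p)$. The level $k$ block receives $[0,2^{-k})$. The level $k$ piece that is added to the block receives $[2^{-k},2^{1-k})$. The one or two level $k$ pieces that make up a level $k-1$ piece receive different halves of its interval.

For each level $q$ piece in $[0,b_p)$, place an atom at the left endpoint of its dyadic interval, with mass equal to the length of the piece. This defines a measure $\nu$ on $[2^{-q},2^{-p})$ of total mass $b_p\ge\Lambda-4\lambda_1(p)$.

Let $J$ be a dyadic interval with $0\notin J$ and $\nu(J)>0$. If $|J|=2^{-l}$ with $p\le l\le q$, then $J$ is assigned to a level $l$ piece of length $\nu(J)$. If $|J|<2^{-q}$, then $J$ contains just one atom. Part (1) follows.

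\smallskip
\emph{Step 4: counting pieces of a given length.} Fix $k$ and $n$, and put $t=\lambda_n(k)$. If $t=0$, then $\nu$ has fewer than $n$ atoms, and we let $Z$ consist of all of them. So let $t>0$. For levels $l>q$, define the pieces and all the quantities above to be those of level $q$. Then \eqref{eq:P1}--\eqref{eq:S2} remain valid.

Let $l\ge k$, $v\ge1$ and $g=2^vt$. Let $N(l,v)$ be the number of distinct pieces of length $g$ that occur at one or more of the levels $l,\dots,l+2v$. These pieces are disjoint. Since $\lambda_n(l)<g$, we have $E_l(g)\le\Phi_l(n)$, so by \eqref{eq:place} they all lie in $[S_{l+2v}(2g),\Phi_l(n))$.

Write $l'=l+3v$. Applying \eqref{eq:S1} $v$ times, and using the monotonicity of $E$, gives
\[
S_{l+2v}(2g)\ge\min\{S_{l'}(2t),E_{l'}(2g)\}-4g .
\]
By \eqref{eq:S2}, \eqref{eq:E} and \eqref{eq:P2}, respectively,
\begin{gather*}
S_{l'}(2t)\ge\Phi_{l'}(n)-6nt,\qquad E_{l'}(2g)\ge\Phi_{l'}(n)-\sum_{j<n,\ \lambda_j(l')\le g}\lambda_j(l'),\\
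\Phi_{l'}(n)\ge\Phi_l(n)-3vnt .
\end{gather*}
Dividing the length of the available interval by $g$, we obtain
\[
N(l,v)\le4+9v2^{-v}n+\sum_{j<n,\ \theta_{j,v}\le1}\theta_{j,v},\qquad\text{where }\theta_{j,v}=\frac{\lambda_j(l+3v)}{2^vt}.
\]
We have $\theta_{j,v+1}\le\theta_{j,v}/2$, so for fixed $j$ the terms with $\theta_{j,v}\le1$ have sum at most $2$. Therefore
\begin{equation}\label{eq:count}
\sum_{v=1}^VN(l,v)\le4V+20n,\qquad V\ge1,\quad l\ge k .
\end{equation}

\smallskip
\emph{Step 5: the exceptional set.} Call a piece \emph{heavy} if its length exceeds $t$. Call a heavy piece \emph{old} if it contains a heavy level $q$ piece, and \emph{new} otherwise. At each level there are fewer than $n$ old pieces. Let $M$ be the largest number of heavy pieces at any one level $l\ge k$. If $M=0$, take $Z=\emptyset$; so assume that $M\ge1$.

Consider a point of a new piece at a level $l\ge k$. Let $l''\ge l$ be the largest level at which this point lies in a heavy piece. Then $l''<q$, and that piece has length $2t$ and is among the first $M$ pieces from the left. Each step of the procedure brings the piece containing the point at least one place nearer to the block, so $l''<l+M$. At each of the levels $l,\dots,l+M-1$, the pieces of length $2t$ have total length at most $2tM$. Hence a new piece has length at most $2tM^2$. Its length is thus $2^vt$ with
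\[
1\le v\le V:=\lfloor1+2\log_2M\rfloor .
\]
By \eqref{eq:count}, $M\le21n+4V\le25n+8\log_2M$. It follows that $M\le cn$, and so $V\le cn$.

Among the pieces contained in $[0,b_p)$, consider the heavy level $q$ pieces and those counted by $N(k,v)$ for $1\le v\le V$. Form $Z$ by choosing one atom from each. By \eqref{eq:count}, $Z$ has at most $21n+4V\le c_0n$ points.

Let $J$ be a dyadic interval of length $2^{-k-u}$, disjoint from $Z\cup\{0\}$, with $\nu(J)>t$. All atoms of mass greater than $t$ belong to $Z$. Therefore $k+u\le q$, and $J$ is assigned to a new piece of level $k+u$. This piece has length $\nu(J)=2^vt$ with $v\le V$. It is not counted by $N(k,v)$, because $J$ misses $Z$. Hence $u>2v$, and $\nu(J)\le2^{u/2}t$. This proves (2).
\end{proof}

We estimate singular values by means of a dyadic partition adapted to the measure, a method that goes back to Birman and Solomyak \cite{BS}.

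\begin{proof}[Proof of Theorem \ref{thm:block}]
Let $\eta=2^{-p}$, and fix an integer $L\ge2c_0$.

Suppose first that $\Lambda_{p,q}\le20Lm_1(2^p)^2$. Let $x_0$ be the constant function $\eta^{-1/2}$, and put $Cx=2^{p/2}m_1(2^p)\langle x,x_0\rangle$. This operator has rank at most one. It satisfies (S) by regularity and the bound $\|R(s)\|\le\min\{\eta,1/\re s\}$. Testing on $x_0$ gives $K_\eta^2\ge m_1(2^p)^2/3$, as required.

Now suppose that $\Lambda_{p,q}>20Lm_1(2^p)^2$. Apply Lemma \ref{lem:measure} with $\lambda_j(k)=m_{Lj}(2^k)^2$. If $(n_k)$ is a minimizing sequence for $\Lambda$, then using $Ln_k$ for $p<k<q$ in \eqref{eq:Lambda} shows that $\Lambda_{p,q}\le L\Lambda+Lm_1(2^q)^2$. Hence
\begin{equation}\label{eq:mass}
\nu(\RR)\ge\frac{\Lambda_{p,q}}{2L}-5m_1(2^p)^2\ge\frac{\Lambda_{p,q}}{4L}.
\end{equation}
Let $C_\nu:D(A)\to L^2(\nu)$ be the restriction map. We claim that
\begin{equation}\label{eq:sv}
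\sigma_j(C_\nu R(s))\le c\,\frac{m_j(r)}{\sqrt r},\qquad j\ge1,\quad s=r+i\omega,\quad0<r\le2^q .
\end{equation}

Let $k\ge p$ be the least integer with $2^k\ge r$. Take either $Z=\emptyset$ and $t=4\lambda_1(k)$, or $Z$ as in part (2) of the lemma and $t=\lambda_n(k)$. In both cases, $\nu(J)\le2^{u/2}t$ for the dyadic intervals $J$ of length $2^{-k-u}$, $u\ge0$, that miss $Z\cup\{0\}$. Suppose that $R(s)x$ vanishes on $Z$, and put $z(\xi)=e^{i\omega\xi}(R(s)x)(\xi)$. Then $z(0)=0$ and $|z'+rz|=|x|$, so
\begin{equation}\label{eq:sob}
\|z'\|^2+r^2\|z\|^2\le\|x\|^2 .
\end{equation}

Each atom outside $Z$ lies in a dyadic interval $J$ that is maximal subject to $|J|\le2^{-k}$ and $J\cap(Z\cup\{0\})=\emptyset$. If $|J|=2^{-k}$, which can happen only when $k>p$, then
\[
\int_J|z|^2\,d\nu\le t\sup_J|z|^2\le2t\int_J\big(2^k|z|^2+2^{-k}|z'|^2\big)\,d\xi .
\]
If $|J|=2^{-k-u}$ with $u\ge1$, then $z$ has a zero in the dyadic parent $\tilde J$ of $J$, so
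\[
\int_J|z|^2\,d\nu\le2^{u/2}t\cdot2^{1-k-u}\int_{\tilde J}|z'|^2\,d\xi .
\]
For fixed $u$ these parents are disjoint. We have $2^k\ge r$, and also $2^k<2r$ when $k>p$. Summing over $J$ and using \eqref{eq:sob}, we obtain
\[
\|C_\nu R(s)x\|^2\le\frac{ct}r\|x\|^2 .
\]

For $j\le L$, the choice $Z=\emptyset$ gives \eqref{eq:sv}, since $\lambda_1(k)=m_L(2^k)^2\le m_j(r)^2$. For $j>L$, take $n=\lceil j/L\rceil<2j/L$. The vectors $x$ considered above then form a closed subspace of codimension at most $c_0n<j$, and $\lambda_n(k)\le m_j(r)^2$. This proves \eqref{eq:sv}.

Put $\rho=2^q$ and $C=C_\nu\,\rho R(\rho)$, a bounded operator of finite rank. For $r\le\rho$ it satisfies the bound \eqref{eq:sv}, since $\rho R(\rho)$ is a contraction commuting with $R(s)$. For $r>\rho$, regularity gives
\[
\sigma_j(CR(s))\le\frac\rho r\,\sigma_j(C_\nu R(\rho))\le\frac{c\sqrt\rho\,m_j(\rho)}r\le\frac{c\,m_j(r)}{\sqrt r}.
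\]
So $C/c$ satisfies (S).

Finally, let $x=\sqrt\rho\,\chi_{(0,1/\rho)}$ and $y=\rho R(\rho)x$. Then $\|x\|=1$, and $y(\xi)=\sqrt\rho\,(1-e^{-\rho\xi})$ for $\xi\le1/\rho$. Since $\nu$ is supported in $[1/\rho,\eta)$,
\[
\int_0^\eta\|CT(t)x\|^2\,dt=\int\!\!\int_0^\tau|y(\xi)|^2\,d\xi\,d\nu(\tau)\ge\nu(\RR)\int_0^1(1-e^{-\xi})^2\,d\xi .
\]
As $C$ is bounded, the left-hand side is at most $K_\eta(C)^2$, and \eqref{eq:mass} completes the proof.
\end{proof}

These systems must now be combined into a single one. Condition (S) is not preserved under sums, so we separate the summands in frequency.

\begin{theorem}\label{thm:glue}
Let $(m_j)$ be regular, and suppose that the condition on $(\Lambda_p)$ in {\rm(1)}, {\rm(2)} or {\rm(3)} of Theorem \ref{thm:main} fails. Then there are a contraction semigroup on a separable Hilbert space and an operator $C\in\LL(D(A),\ell^2)$ which satisfies {\rm(S)} but lacks the corresponding admissibility property.
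\end{theorem}

\begin{proof}
Let $\beta_j=\lim_{r\to\infty}\sqrt r\,m_j(r)\in[0,\infty]$. A bounded finite-rank operator $C$ satisfying (S) has $\sigma_j(C)\le\beta_j$, because $rCR(r)\to C$ in norm. We first choose generators $A_n$ of right shifts on spaces $L^2(0,\eta_n)$, and nonzero bounded finite-rank operators $C_n$ satisfying (S), such that
\begin{equation}\label{eq:beta}
\sum_{n\ge1}\sigma_j(C_n)^2\le\beta_j^2,\qquad j\ge1 .
\end{equation}

If (1) or (2) fails, take operators from Theorem \ref{thm:block} with $K_{\eta_n}\ge4^n$, where $\eta_n=1$ in case (1), and multiply them by $2^{-n}$. Then \eqref{eq:beta} holds and $K_{\eta_n}(C_n)\to\infty$.

If (3) fails, Theorem \ref{thm:block} gives operators with $\eta_n\to0$ and $\inf_nK_{\eta_n}(C_n)>0$. If every $\beta_j$ is infinite, \eqref{eq:beta} is trivial. Otherwise let $j_0$ be the least index with $\beta_{j_0}<\infty$, and compose $C_n$ with the projection onto its first $j_0-1$ left singular vectors. This preserves (S), ensures \eqref{eq:beta}, and changes $K_{\eta_n}(C_n)$ by at most $\beta_{j_0}\sqrt{\eta_n}$. After discarding finitely many terms, we still have $\inf_nK_{\eta_n}(C_n)>0$.

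Identify the range of each $C_n$ isometrically with a subspace of $\ell^2$ in such a way that $C_nC_n^*=\diag(\sigma_j(C_n)^2)_{j\ge1}$. For real numbers $\omega_n$ to be chosen, let $A=\bigoplus_n(A_n+i\omega_nI)$, and define
\[
X_n(s)(x_1,x_2,\dots)=\sum_{l\le n}C_l\big((s-i\omega_l)I-A_l\big)^{-1}x_l,\qquad X_0=0 .
\]
We choose the $\omega_n$ inductively so that $\|X_n(1)-X_{n-1}(1)\|\le2^{-n}$ and
\begin{equation}\label{eq:ind}
\sigma_j(X_n(s))\le(2-2^{-n})\frac{m_j(r)}{\sqrt r},\qquad j\ge1,\quad r=\re s>0 .
\end{equation}

Let $N$ be the largest rank of $C_1,\dots,C_n$. Then $X_n(s)$ has rank at most $N$, so only $j\le N$ need be considered. Also, $m_N$ is strictly positive by (S). Whatever the value of $\omega_n$, we have
\[
\sigma_j(X_n(s))\le\frac1r\Big(\sum_{l\le n}\sigma_j(C_l)^2\Big)^{1/2}.
\]
By \eqref{eq:beta}, there is therefore an $r_0$, independent of $\omega_n$, such that \eqref{eq:ind} holds for $r\ge r_0$.

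The resolvent of $A_l^*$ is bounded on $\CC_+$, so it tends strongly to $0$ as $|s|\to\infty$ in $\CC_+$. Since $C_l$ has finite rank, $\|C_l(sI-A_l)^{-1}\|\to0$ as well. Hence, if $\omega_n$ is large enough, then $\|X_n(1)-X_{n-1}(1)\|\le2^{-n}$, and at each $s\in\CC_+$ at least one of the operators $X_{n-1}(s)$ and $X_n(s)-X_{n-1}(s)$ has norm at most $2^{-n}m_N(r_0)/\sqrt{r_0}$. The other has $j$th singular value at most $(2-2^{1-n})m_j(r)/\sqrt r$. Adding these two bounds gives \eqref{eq:ind} for $r\le r_0$, which completes the induction.

Let $X=\lim_nX_n(1)$ and $C=\frac12X(I-A)\in\LL(D(A),\ell^2)$. Then $CR(s)=\frac12\lim_nX_n(s)$ in norm, so $C$ satisfies (S) by \eqref{eq:ind}. Restricting to the $n$th summand gives $K_{\eta_n}(C)\ge\frac12K_{\eta_n}(C_n)$ for every $n$. In each of the three cases, $C$ therefore lacks the property in question.
\end{proof}

\end{document}
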